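\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=.85in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conj}[theorem]{Conjecture}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dsp}{d_{\mathrm{sp}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{When Do Eigenvalues Detect Correlations?\\ The Distance from the Spectrum of a Nondegenerate\\ Gaussian Matrix to the GOE Spectrum}
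\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian matrices with independent diagonals and correlations $c_k(i,j)$ along the $k$th diagonal interpolate between Wigner and Toeplitz matrices. We ask how much correlation can be present before the eigenvalues, observed jointly and with infinite precision, reveal it. Suppose that the matrix is real symmetric, that its entry variances and its main diagonal are those of the GOE, and that the covariance matrices of its diagonals are uniformly bounded below. We show that the total variation distance between its spectrum and the GOE spectrum has exact order $\min\{1,n^{-2}\sum_{k\ge1}\sum_{i\ne j}c_k(i,j)^2\}$. For a common correlation off the main diagonal the threshold is therefore $n^{-1/2}$, although the matrices themselves can be told apart at $n^{-3/2}$. This is a special case of a two-sided estimate for every centered real symmetric Gaussian matrix whose covariance dominates a fixed multiple of the GOE covariance. The proof shows that, after Gaussian smoothing, an arbitrary bounded function of the spectrum behaves like a smooth function of $O(\log n)$ traces.
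\end{abstract}

\section{Introduction}

This paper concerns the joint law of all the eigenvalues of a Gaussian matrix with correlated entries. For a real symmetric $n\times n$ matrix $X$, with $n\geq2$, let $\spec(X)\in\R^n$ be the vector of its ordered eigenvalues. Our reference model is the Gaussian orthogonal ensemble (GOE) matrix $W$. Its entries are independent up to symmetry and centered, with variance $1/n$ off the diagonal and $2/n$ on it. We study the total variation distance
\[
\dsp(X)=\sup_{E\in\mathcal B(\R^n)}\big|\P(\spec(X)\in E)-\P(\spec(W)\in E)\big|.
\]
When $\dsp(X)\to0$, every limit theorem in distribution for the GOE eigenvalues holds for $X$, whatever the statistic and whatever the scale.

Correlated matrices have mostly been studied one type of statistic at a time. For the limiting spectral distribution of matrices with independent diagonals, see Friesen and L\"owe \cite{FL1,FL2}. Under decay assumptions on the correlations, bulk universality is proved in \cite{AEK,Che,EKS}, edge universality in \cite{AEKS}, and a mesoscopic central limit theorem in \cite{EL}. Rajasekaran \cite{Raj} considered Gaussian patterned matrices with general correlations along the diagonals. He proved central limit theorems in total variation for the trace of a fixed power, in particular when the correlations are $o(n^{-1/3})$. His generalized Toeplitz model has the GOE at one end, which raises the question that we answer here: how far from that end can one move before the spectrum as a whole changes?

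We use the model of \cite{Raj} with the following normalization.

\begin{definition}\label{def:toeplitz}
Let $\mathbf X_k\in\R^{n-k}$, $0\le k\le n-1$, be independent centered Gaussian vectors, and put $c_k(i,j)=\E([\mathbf X_k]_i[\mathbf X_k]_j)$. The associated \emph{generalized Toeplitz matrix} has entries
\[
X_{ij}=n^{-1/2}[\mathbf X_{|i-j|}]_{\min(i,j)}.
\]
We call it \emph{normalized} if $c_k(i,i)=1$ for all $k\ge1$ and $\mathbf X_0$ has independent $N(0,2)$ coordinates.
\end{definition}

A normalized matrix is a GOE matrix exactly when
\[
Q_n=\frac1{n^2}\sum_{k\ge1}\sum_{i\ne j}c_k(i,j)^2
\]
vanishes. The first theorem says that $Q_n$ measures the distance between the spectra. No sign, decay or stationarity condition is placed on the correlations.

\begin{theorem}\label{thm:toeplitz}
Let $X$ be a normalized generalized Toeplitz matrix, and let $\kappa\in(0,1]$. Assume that for every $k\ge1$ the matrix $(c_k(i,j))_{i,j}$ has all its eigenvalues at least $\kappa$. Then
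\[
c\min\{1,Q_n\}\le\dsp(X)\le C_\kappa\min\{1,Q_n\},
\]
where $c>0$ is absolute and $C_\kappa$ depends only on $\kappa$. If $Q_n>0$, then also $\dsp(X)\ge1-CQ_n^{-1/5}$ with $C$ absolute. In particular, for fixed $\kappa$ we have $\dsp(X)\to0$ if and only if $Q_n\to0$, and $\dsp(X)\to1$ if $Q_n\to\infty$.
\end{theorem}

\begin{example}\label{ex:equi}
Let $c_k(i,j)=\gamma\in[0,1/2]$ for all $k\ge1$ and $i\neq j$. Then $Q_n=\gamma^2(n-1)(n-2)/(3n)$, so for $n\geq3$
\[
\dsp(X)\asymp\min\{1,n\gamma^2\}.
\]
By \cite[Theorem 1.1]{DMR}, the distance between the laws of the \emph{matrices} $X$ and $W$ has order $\min\{1,n\sqrt{Q_n}\}\asymp\min\{1,n^{3/2}\gamma\}$. So for $n^{-3/2}\ll\gamma\ll n^{-1/2}$ the entries reveal the correlations, but no test based on the eigenvalues does. For $n^{-1/2}\ll\gamma\ll n^{-1/3}$, the trace of each fixed power is asymptotically normal by \cite[Theorem 1.5]{Raj}, while the spectrum is asymptotically singular with respect to the GOE spectrum.
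\end{example}

\begin{remark}
The lower bounds in Theorem \ref{thm:toeplitz} use only the statistic $\Tr X^2$. Thus, up to a factor depending on $\kappa$, no function of the eigenvalues detects the correlations better than the sum of their squares. The theorem also holds for symmetric circulant patterns, and it has a version for an arbitrary main diagonal; see Section \ref{sec:patterns}.
\end{remark}

We deduce Theorem \ref{thm:toeplitz} from a result in which no pattern is assumed. Let $\Sym$ be the space of real symmetric $n\times n$ matrices with $\langle A,B\rangle=\Tr AB$. We write $|\cdot|$ for the Hilbert--Schmidt norm of matrices, operators and tensors, and $\|\cdot\|$ for the operator norm. A centered Gaussian matrix $X\in\Sym$ has a covariance operator $\Sigma_X$ on $\Sym$, defined by $\langle B,\Sigma_XB\rangle=\E\langle B,X\rangle^2$. For the GOE, $\Sigma_W=(2/n)\mathrm{Id}$. Define
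\begin{equation}\label{eq:eta}
\begin{split}
\eta(X)={}&|\Sigma_X-\Sigma_W|^2+\big|\E[X\Tr X]-\E[W\Tr W]\big|^2+\big|\E X^2-\E W^2\big|^2\\
&+\big|\E(\Tr X)^2-\E(\Tr W)^2\big|+\big|\E\Tr X^2-\E\Tr W^2\big|.
\end{split}
\end{equation}

\begin{theorem}\label{thm:general}
Let $X$ be a centered real symmetric Gaussian matrix.
\begin{enumerate}
\item[(a)] If $\Sigma_X\ge\kappa\Sigma_W$ for some $\kappa>0$, then $\dsp(X)\le C_\kappa\min\{1,\eta(X)\}$, where $C_\kappa$ depends only on $\kappa$.
\item[(b)] With no further assumption, $\dsp(X)\ge c\min\{1,\eta(X)\}$. If $\Sigma_X\neq\Sigma_W$, then also $\dsp(X)\ge1-C|\Sigma_X-\Sigma_W|^{-2/5}$. Here $c,C>0$ are absolute.
\end{enumerate}
\end{theorem}

The assumption in (a) is the fullness condition that is standard in this subject (see \cite{EKS} and \cite[Assumption 1.4]{EL}). We do not know whether it can be removed.

The closest earlier work known to us is that of Chen and Li \cite{CL}. Under a hypothesis of indistinguishability by low-degree polynomials, they show that after the addition of Gaussian noise the spectral law converges in total variation to that of the GOE. Their proof combines a transportation estimate with an entropy bound. See also \cite{HKK} for results of this type for other statistics. We too rely on a Gaussian component. However, our condition is explicit in the covariance, it is necessary as well as sufficient, and we obtain the order of the distance for every $n$. Sharp thresholds in total variation are also known for Wishart matrices against the GOE \cite{BDER,RR}. There both laws are orthogonally invariant, so the spectra are exactly as far apart as the matrices, in contrast with Example \ref{ex:equi}. The universality theorems of \cite{AEK,Che,EKS,AEKS} are complementary to ours. They control local statistics only, but they allow short-range correlations of order one, for which Theorem \ref{thm:toeplitz} shows that $\dsp(X)$ does not tend to zero.

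To prove the upper bound, we split off a GOE component of $X$, as in Johansson's work \cite{Joh}, and use it to smooth the test function. We then interpolate linearly between the two covariances, a device used for general Gaussian matrices in \cite{BBvH}. This leads to the fourth derivative of the smoothed function. The obvious estimate for that term is too large by a factor $n^2$, and recovering this factor is the main task. We show that derivatives of an orthogonally invariant function along cycles of matrix entries are divided differences of its gradient. Bessel's inequality bounds all of these divided differences at once. This forces the smoothed function to agree locally, to fourth order and up to a negligible error, with a polynomial in $O(\log n)$ Chebyshev traces whose coefficients decay geometrically. The principle that Gaussian noise erases everything except smooth linear statistics is familiar from the homogenization theory of Dyson Brownian motion \cite{BEYY,LSY}. Our argument uses neither that theory nor a local law.

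Section \ref{sec:outline} sets up the interpolation. Section \ref{sec:traces} contains the reduction to traces, and Section \ref{sec:fourth} estimates the resulting terms and proves Theorem \ref{thm:general}(a). Part (b) is proved in Section \ref{sec:lower}. Section \ref{sec:patterns} deduces Theorem \ref{thm:toeplitz} and its variants, and Section \ref{sec:open} lists what remains open.

\section{Outline of the Upper Bound and First Steps}\label{sec:outline}

We begin with the known results that we need. Throughout, $D^mG$ is the tensor of $m$th derivatives of $G$.

\begin{known}[Gaussian inequalities; see \cite{NP,Pisier,CW}]
Let $Z$ be a centered Gaussian vector with covariance $\Sigma$.
\begin{enumerate}
\item[(i)] (Bessel) If $\Sigma=v\,\mathrm{Id}$ and $\varphi(x)=\E G(x+Z)$ with $G$ of polynomial growth, then $v^m|D^m\varphi(0)|^2\le m!\Var G(Z)$ for $m\ge1$.
\item[(ii)] (Poincar\'e) $\Var G(Z)\le\E\langle\nabla G,\Sigma\nabla G\rangle$, and $\|G-\E G\|_{L^4}\le C\|\Sigma\|^{1/2}\big\||\nabla G|\big\|_{L^4}$. Also
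\[
\Cov(G(Z),H(Z))=\int_0^1\E\langle\nabla G(Z),\Sigma\nabla H(Z^v)\rangle\,dv,
\]
where $Z^v=vZ+\sqrt{1-v^2}Z'$ and $Z'$ is an independent copy of $Z$.
\item[(iii)] (Carbery--Wright) If $P$ is a polynomial of degree at most $d$, then $\P(|P(Z)|\le R)\le Cd\,(R/\|P(Z)\|_{L^2})^{1/d}$.
\end{enumerate}
\end{known}

Let $\mu_{sc}$ be the semicircle law on $[-2,2]$. We use three facts about the GOE. For fixed $r>0$, the probability $\P(\|W\|>2+r)$ is exponentially small in $n$ \cite{DS}. The expected spectral distribution of $W$ is within $O(n^{-1/4})$ of $\mu_{sc}$ in Kolmogorov distance \cite{Bai}. Finally, $\Var\Tr W^4$ is bounded in $n$ \cite{AGZ}.

Theorem \ref{thm:general}(a) is a consequence of the following statement.

\begin{proposition}\label{prop:main}
Let $t\in(0,1]$, let $F:\R^n\to[0,1]$ be measurable, and put $\varphi(B)=\E F(\spec(B+\sqrt t\,W))$ for $B\in\Sym$. Then every centered Gaussian matrix $A\in\Sym$ satisfies
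\[
|\E\varphi(A)-\E\varphi(W)|\le C_t\,\eta(A).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:general}(a) from Proposition \ref{prop:main}]
We may assume $\kappa\le1/2$. Put $t=\kappa/(1-\kappa)$, and let $A$ have covariance
\[
\Sigma_W+\frac{\Sigma_X-\Sigma_W}{1-\kappa}=\frac{\Sigma_X-\kappa\Sigma_W}{1-\kappa}\ge0.
\]
Then $\eta(A)\le4\eta(X)$. If $W'$ is an independent GOE matrix, then $X/\sqrt{1-\kappa}$ has the law of $A+\sqrt t\,W'$, and $W/\sqrt{1-\kappa}$ has the law of $W+\sqrt t\,W'$. Apply the proposition to indicator functions $F$.
\end{proof}

Until the end of Section \ref{sec:fourth}, the objects $t,F,\varphi,A$ are fixed, and constants may depend on $t$ unless they are called absolute. The function $\varphi$ is smooth and \emph{invariant}, meaning that $\varphi(OBO^T)=\varphi(B)$ for orthogonal $O$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
|D^m\varphi(B)|^2\le m!\,(n/2t)^m\qquad(m\ge0,\ B\in\Sym).
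\end{equation}

Write $\Delta=\Sigma_A-\Sigma_W=\sum_a\mu_aB_a\otimes B_a$, where $(B_a)$ is an orthonormal basis of $\Sym$. As an array, $\Delta_{ij,kl}=\E A_{ij}A_{kl}-\E W_{ij}W_{kl}$. It defines two maps on complex matrices,
\[
\Delta Y=\sum_a\mu_aB_a\Tr(B_aY),\qquad\Gamma Y=\sum_a\mu_aB_aYB_a.
\]
Their matrices are rearrangements of the same array, so both have Hilbert--Schmidt norm $\delta:=|\Delta|$. In this notation,
\[
\eta:=\eta(A)=\delta^2+|\Delta I|^2+|\Gamma I|^2+|\Tr\Delta I|+|\Tr\Gamma I|.
\]
For $\tau\in[0,1]$ let $A_\tau$ be centered Gaussian with covariance $\Sigma_W+\tau\Delta$. Then $\eta(A_\tau)\le\eta$. For $\tau<1$ the matrix $A_\tau$ has a density, so its spectrum is almost surely simple.

\begin{lemma}\label{lem:taylor}
Let $G:\Sym\to\R$ be smooth and invariant, with derivatives of polynomial growth. Then, with $C$ absolute,
\[
\Big|\E G(A)-\E G(W)-\frac14\int_0^1(1-\tau)\E\langle\Delta\otimes\Delta,D^4G(A_\tau)\rangle\,d\tau\Big|\le C\sqrt{\Var G(W)}\,\big(|\Tr\Delta I|+|\Tr\Gamma I|\big).
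\]
\end{lemma}

\begin{proof}
Let $h(\tau)=\E G(A_\tau)$. Gaussian integration by parts gives
\[
h'(\tau)=\tfrac12\E\langle\Delta,D^2G(A_\tau)\rangle,\qquad h''(\tau)=\tfrac14\E\langle\Delta\otimes\Delta,D^4G(A_\tau)\rangle.
\]
By Taylor's formula it suffices to bound $h'(0)$. The symmetric form $\E D^2G(W)$ is invariant under conjugation, and the traceless symmetric matrices are an irreducible representation of $O(n)$. Hence $\E D^2G(W)=a\,\mathrm{Id}+b\,I\otimes I$ for some $a,b\in\R$. Its eigenvalues are $a$, with multiplicity at least $n^2/2$, and $a+bn$. Bessel's inequality gives $|\E D^2G(W)|\le n\sqrt{\Var G(W)}$, so $|a|+|b|\le C\sqrt{\Var G(W)}$. Finally, $\langle\Delta,\mathrm{Id}\rangle=\Tr\Gamma I$ and $\langle\Delta,I\otimes I\rangle=\Tr\Delta I$.
\end{proof}

Lemma \ref{lem:taylor} and \eqref{eq:bessel} give $|\E\varphi(A)-\E\varphi(W)|\le C(\eta+n^2\delta^2)$. This proves Proposition \ref{prop:main} for bounded $n$. The case $\eta>1$ is trivial. \emph{We therefore assume that $\eta\le1$ and that $n$ is larger than a constant depending on $t$.}

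We will remove the factor $n^2$ by expressing $D^4\varphi$ through the following tensors.

\begin{definition}
If $f(x)=\int e^{isx}\nu(ds)$ for a complex measure $\nu$, put $\|f\|_*=\int\exp(|s|^{3/4})\,|\nu|(ds)$. Given a partition $\pi$ of $\{1,\dots,m\}$ and a function $f_b$ for each block $b\in\pi$, the associated \emph{trace tensor} is
\[
\T(B)[H_1,\dots,H_m]=\prod_{b\in\pi}D^{|b|}(\Tr f_b)(B)\big[(H_l)_{l\in b}\big].
\]
Its \emph{weight} is $\prod_{b}\|f_b\|_*$.
\end{definition}

By the chain rule, the derivatives of a smooth function of traces are linear combinations of trace tensors. By Duhamel's formula and cyclicity of the trace, $D^m(\Tr e^{isB})[H_1,\dots,H_m]$ is $(is)^m$ times an average of expressions
\begin{equation}\label{eq:duhamel}
\Tr\big(e^{is_1B}H_{\sigma(1)}e^{is_2B}H_{\sigma(2)}\cdots e^{is_mB}H_{\sigma(m)}\big),\qquad\sigma\in S_m,\quad\textstyle\sum_l|s_l|=|s|,
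\end{equation}
with respect to a probability measure that does not depend on $B$. Each tensor \eqref{eq:duhamel} has norm at most $n^{m/2}$. Hence, for $m\le5$,
\begin{equation}\label{eq:crude}
|\T(B)|\le Cn^{m/2}\cdot\text{weight}(\T).
\end{equation}

\section{Reducing a Smoothed Spectral Test to Traces}\label{sec:traces}

\subsection{Divided Differences of the Gradient}

Let $x_1,\dots,x_n$ be distinct real numbers, and write $\varphi(x)=\varphi(\diag x)$. For $J\subset\{1,\dots,n\}$ and $y\in\R^J$, define the divided differences of $y$ and a norm by
\[
y[i_1,\dots,i_l]=\sum_{a=1}^l\frac{y_{i_a}}{\prod_{b\ne a}(x_{i_a}-x_{i_b})},\qquad
S(y)^2=\sum_{l\ge1}\Big(\frac t{2n}\Big)^l\sum_{\substack{i_1,\dots,i_l\in J\\\text{distinct}}}y[i_1,\dots,i_l]^2.
\]
For $0\le p\le3$ and a tuple $\beta=(\beta_1,\dots,\beta_p)$ of distinct indices, put
\[
y^\beta_i=\partial_i\partial_{\beta_1}\cdots\partial_{\beta_p}\varphi(x),\qquad i\notin\beta.
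\]

\begin{lemma}\label{lem:cycle}
For $0\le p\le3$ we have $\sum_\beta S(y^\beta)^2\le Cn^p$.
\end{lemma}

\begin{proof}
Let $E_{ij}=e_ie_j^T+e_je_i^T$. For $l\ge2$ and distinct $i_1,\dots,i_l\notin\beta$, we claim that
\begin{equation}\label{eq:cycle}
D^{l+p}\varphi(\diag x)\big[E_{i_1i_2},\dots,E_{i_li_1},e_{\beta_1}e_{\beta_1}^T,\dots,e_{\beta_p}e_{\beta_p}^T\big]=2\,y^\beta[i_1,\dots,i_l].
\end{equation}
It is enough to treat $p=0$, since we can then differentiate in $x_{\beta_1},\dots,x_{\beta_p}$.

Let $l\ge3$, and add $z_1E_{i_1i_2}+\dots+z_lE_{i_li_1}$ to $\diag x$. The perturbed block has characteristic polynomial
\[
\prod_a(\lambda-x_{i_a})-2\xi+R(\lambda;z_1^2,\dots,z_l^2),\qquad\xi=z_1\cdots z_l,
\]
where $R$ is a polynomial that vanishes at $z=0$. Simple roots depend smoothly on the coefficients. So near $z=0$ the value of $\varphi$ is a smooth function of $z_1^2,\dots,z_l^2$ and $\xi$, and its mixed derivative $\partial_{z_1}\cdots\partial_{z_l}$ at $0$ equals its derivative in $\xi$. The derivative in $\xi$ of the root $x_{i_a}$ is $2/\prod_{b\ne a}(x_{i_a}-x_{i_b})$, and \eqref{eq:cycle} follows. For $l=2$, adding $zE_{ij}$ moves $x_i$ by $z^2/(x_i-x_j)+O(z^4)$ and moves $x_j$ by the opposite amount, which again gives \eqref{eq:cycle}.

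The matrices $E_{ij}/\sqrt2$ with $i<j$, together with the $e_ie_i^T$, form an orthonormal basis of $\Sym$. A cycle of length $l\ge3$ arises from $2l$ tuples $(i_1,\dots,i_l)$, and its edges can be listed in $l!$ orders. By \eqref{eq:cycle} and \eqref{eq:bessel},
\[
\sum_\beta\sum_{i_1,\dots,i_l}y^\beta[i_1,\dots,i_l]^2\le\frac{2l}{l!}\,2^{l-2}\,|D^{l+p}\varphi|^2\le Cl^4(n/t)^ln^p.
\]
For $l=1,2$ the left side is at most $2|D^{l+p}\varphi|^2$, so the same final bound holds. Multiply by $(t/2n)^l$ and sum over $l$.
\end{proof}

The next lemma converts this into polynomial approximation at a geometric rate. It needs information about the points $x_i$ only on a macroscopic scale. Let $c_0>0$ be an absolute constant such that $\mu_{sc}([z-w,z+w])\ge2c_0w^{3/2}$ for all $z\in[-2,2]$ and $w\in(0,1]$.

\begin{lemma}\label{lem:jackson}
There are $w\in(0,1/3]$ and $\rho\in(0,1)$, depending only on $t$, with the following property for large $n$. Suppose that the points $x_i$, $i\in J$, lie in $[-2-w,2+w]$, and that every interval $[z-3w,z+3w]$ with $z\in[-2,2]$ contains at least $c_0w^{3/2}n$ of them. Then for every $y\in\R^J$ and $0\le k\le\sqrt n$ there is a polynomial $P$ of degree less than $k$ such that
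\[
\sum_{i\in J}(y_i-P(x_i))^2\le Cn\rho^{2k}S(y)^2.
\]
\end{lemma}

\begin{proof}
Put $S=S(y)$ and $\Lambda=4/(c_0t)$. Choose $w\leq1/3$ with $1/w$ an integer and $36\Lambda\sqrt w\le1/4$. For $0\le\nu\le4/w$ let $z_\nu=-2+\nu w$ and $I_\nu=[z_\nu-3w,z_\nu+3w]$. Fix an integer $1\le m\le\sqrt n$.

We first approximate $y$ on $I_\nu$. Choose distinct indices $i_1,\dots,i_m$ uniformly among those whose points lie in $I_\nu$. For large $n$ there are at least $c_0w^{3/2}n/2$ choices at each step. So, by the definition of $S$,
\[
\E\,y[i_1,\dots,i_l]^2\le(\Lambda w^{-3/2})^lS^2\quad(l\le m),\qquad
\E\sum_{i\notin\{i_1,\dots,i_m\}}y[i_1,\dots,i_m,i]^2\le\frac{2n}t(\Lambda w^{-3/2})^mS^2.
\]
The Newton interpolation polynomial with these nodes is $\sum_{l\le m}y[i_1,\dots,i_l]\prod_{a<l}(x-x_{i_a})$. Its error is zero at the nodes, and at any other $x_i$ it is $y[i_1,\dots,i_m,i]\prod_{a\le m}(x_i-x_{i_a})$. If $x_i\in I_\nu$, the last product is at most $(6w)^m$ in absolute value. Let $q_\nu$ be the expectation of the Newton polynomial. Jensen's inequality gives
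\begin{equation}\label{eq:local}
\sum_{x_i\in I_\nu}(y_i-q_\nu(x_i))^2\le\frac{2n}t\,4^{-m}S^2,\qquad\sup_{[-3,3]}|q_\nu|\le H^mS,
\end{equation}
where $H\ge1$ depends only on $t$.

We now glue the $q_\nu$ with Bernstein polynomials. Choose an integer $L$ with $He^{-Lw^2/18}\le1/2$. For $x\in[-3,3]$ let
\[
Z_x=-3+\frac6{Lm}\,\mathrm{Bin}\Big(Lm,\frac{x+3}6\Big).
\]
Let $b_\nu(x)$ be the probability that $z_\nu$ is the grid point nearest to $Z_x$, with ties broken to the left. The $b_\nu$ are polynomials of degree at most $Lm$. They are nonnegative on $[-3,3]$ and sum to $1$. If $|x|\le2+w$ and $|Z_x-x|\le w$, then the grid point nearest to $Z_x$ is within $3w$ of $x$. Hoeffding's inequality therefore gives
\[
\sum_{\nu:\,x\notin I_\nu}b_\nu(x)\le2e^{-Lmw^2/18}\le2(2H)^{-m}\qquad(|x|\le2+w).
\]
The polynomial $P=\sum_\nu b_\nu q_\nu$ has degree less than $(L+1)m$, and
\[
|y_i-P(x_i)|\le\sum_{\nu:\,x_i\in I_\nu}b_\nu(x_i)|y_i-q_\nu(x_i)|+2(2H)^{-m}(|y_i|+H^mS).
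\]
By \eqref{eq:local} and $\sum_iy_i^2\le(2n/t)S^2$, the sum of the squares of these errors is at most $Cn4^{-m}S^2$. Take $m=\lfloor k/(L+1)\rfloor$ and $\rho=2^{-1/(L+1)}$. If $m=0$, take $P=0$.
\end{proof}

\subsection{The Local Expansion}

Let $U_j$ be the orthonormal polynomials of $\mu_{sc}$, given by $U_j(\lambda+\lambda^{-1})=\sum_{l=0}^j\lambda^{j-2l}$. Let $P_j$ be the primitive of $U_j$ that vanishes at $0$. We now choose the remaining parameters, in the order in which they are introduced.

Let $M\geq10$ be a large absolute constant, fixed in the proof of Proposition \ref{prop:local}, and put
\[
K=\Big\lceil\frac{M\log n}{\log(1/\rho)}\Big\rceil,\qquad\text{so that}\qquad\rho^K\le n^{-M}.
\]
For complex $z$ within distance $4r$ of $[-2,2]$ we have $|U_j(z)|\le(j+1)\omega^j$, where $\omega=\omega(r)\downarrow1$ as $r\downarrow0$. Fix $r\in(0,w/2]$, independent of $n$, so small that $\omega\le\rho^{-1/40}$ and $\omega^{2K}\le n^{1/200}$ for large $n$.

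Let $\zeta:\R\to[0,1]$ equal $1$ on $[-2-2r,2+2r]$ and vanish outside $[-2-3r,2+3r]$. We choose it in the Gevrey class of order $6/5$, which means that $|\zeta^{(m)}|\le C^{m+1}m!^{6/5}$ for all $m$. Suppose that $f$ is analytic and bounded by $1$ within distance $4r$ of $[-2,2]$. By Cauchy's estimates, $\zeta f$ satisfies derivative bounds of the same form. Its Fourier transform is therefore at most $C\exp(-c|s|^{5/6})$, and $\|\zeta f\|_*\le C$. Consequently, for large $n$,
\begin{equation}\label{eq:norms}
\|\zeta U_j\|_*+\|\zeta P_j\|_*\le C(j+1)\omega^j\le n^{1/100}\qquad(0\le j\le2K).
\end{equation}

For $l=1,2$ define
\[
\G_l=\big\{B\in\Sym:\ \|B\|\le2+lr,\ \ |\Tr U_j(B)|\le l\,n^{4/5}\text{ for }1\le j\le2K\big\}.
\]
By \eqref{eq:crude} and \eqref{eq:norms}, the ball of radius $1/n$ about any point of $\G_1$ lies in the interior of $\G_2$.

Let $x_1,\dots,x_n$ be the eigenvalues of $B\in\G_2$, and let $|J|\ge n-3$. Since $U_jU_k=U_{|j-k|}+U_{|j-k|+2}+\dots+U_{j+k}$, the matrix $(n^{-1}\sum_{i\in J}U_j(x_i)U_k(x_i))_{j,k<K}$ differs from the identity by $O(K^2n^{-1/5})$ in norm. Hence, for all real $a_0,\dots,a_{K-1}$,
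\begin{equation}\label{eq:gram}
\sum_{i\in J}\Big(\sum_{j<K}a_jU_j(x_i)\Big)^2\ge\frac n2\sum_{j<K}a_j^2.
\end{equation}
Moreover, each moment of the spectral distribution of $B$ converges to the corresponding moment of $\mu_{sc}$, uniformly over $\G_2$. So for large $n$ the points $(x_i)_{i\in J}$, when distinct, satisfy the hypotheses of Lemma \ref{lem:jackson}.

Put $u(B)=(\Tr P_j(B))_{0\le j<K}\in\R^K$. The gradient of the $j$th coordinate of $u$ is $U_j(B)$.

\begin{proposition}\label{prop:local}
For every $B_0\in\G_1$ with simple spectrum there is a polynomial $\Psi$ on $\R^K$ such that, for $1\le q\le4$,
\begin{align}
\big|D^q\big[\varphi-\Psi(u-u(B_0))\big](B_0)\big|&\le\rho^{K/5},\label{eq:jet}\\
|\partial_{j_1}\cdots\partial_{j_q}\Psi(0)|&\le C\rho^{(j_1+\dots+j_q)/20}.\label{eq:decay}
\end{align}
The constant $C$ does not depend on $B_0$, $F$ or $n$.
\end{proposition}

\begin{proof}
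By invariance we may assume that $B_0=\diag x$. In this proof $C_1,C_2,C_3$ are absolute exponents that do not depend on $M$. Constant factors depending on $t$ or $M$ are absorbed by taking $n$ large.

\emph{Step 1: the gradient.} Let $\mathcal L(B)$ be the span of $U_0(B),\dots,U_{K-1}(B)$. If $B=O\diag(x')O^T$, then $\nabla\varphi(B)=O\diag(\partial_i\varphi(x'))O^T$. So Lemma \ref{lem:cycle} with $p=0$ and Lemma \ref{lem:jackson} give
\begin{equation}\label{eq:gradient}
\dist(\nabla\varphi(B),\mathcal L(B))\le C\sqrt n\,\rho^K
\end{equation}
for all $B\in\G_2$ with simple spectrum. By \eqref{eq:gram} the left side is continuous on $\G_2$. Hence \eqref{eq:gradient} holds on the whole ball of radius $1/n$ about $B_0$.

\emph{Step 2: construction of $\Psi$.} Let $\Pi$ be the orthogonal projection onto $\mathcal L(B_0)^\perp$, and define
\[
\Theta(B)=\big(u(B)-u(B_0),\ \Pi(B-B_0)\big)\in\R^K\times\mathcal L(B_0)^\perp.
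\]
By \eqref{eq:gram}, $\|D\Theta(B_0)^{-1}\|\le1$. On the ball of radius $1/n$ about $B_0$ we have $\Tr P_j(B)=\Tr(\zeta P_j)(B)$. So by \eqref{eq:bessel}, \eqref{eq:crude} and \eqref{eq:norms}, the derivatives of $\Theta$ and $\varphi$ of orders $1$ to $5$ are bounded there by an absolute power of $n$. The inverse function theorem now provides $\Theta^{-1}$ on the ball of radius $n^{-C_1}$ about $0$, with derivatives of orders $1$ to $5$ bounded by $n^{C_1}$.

Write $\tilde\varphi(v,z)=\varphi(\Theta^{-1}(v,z))$. A derivative of $\Theta^{-1}$ in the variable $z$ is tangent to a level set of $u$, so it is orthogonal to $\mathcal L(B)$ at the point $B=\Theta^{-1}(v,z)$. By \eqref{eq:gradient}, on the ball of radius $n^{-C_1}$ we have
\[
|\partial_z\tilde\varphi|\le n^{C_2}\rho^K,\qquad|D^4\partial_z\tilde\varphi|\le n^{C_2}.
\]
Take $M>4C_1$ and $h=\rho^{K/4}$. Along any line through $0$, Taylor's formula shows that the cubic Taylor polynomial of $\partial_z\tilde\varphi$ is $O(n^{C_2}h^4)$ on the segment $[-h,h]$. Its coefficients of degree $q\le3$ are therefore $O(n^{C_2}h^{4-q})=O(n^{C_2}h)$. By polarization, the same bound holds for all partial derivatives of $\partial_z\tilde\varphi$ of order at most $3$ at $0$. It thus holds for all partial derivatives of $\tilde\varphi(v,z)-\tilde\varphi(v,0)$ of order at most $4$ at $0$.

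Let $\Psi$ be the Taylor polynomial of degree $4$ of $v\mapsto\tilde\varphi(v,0)$ at $0$. By the chain rule, the left side of \eqref{eq:jet} is at most $n^{C_3}\rho^{K/4}$. Taking $M\ge20C_3$ gives \eqref{eq:jet}.

\emph{Step 3: decay of the coefficients.} Let $p=q-1$ and $\psi_{j_0\dots j_p}=\partial_{j_0}\cdots\partial_{j_p}\Psi(0)$. For a tuple $\beta$ of $p$ distinct indices put
\[
a_j(\beta)=\sum_{j_1,\dots,j_p<K}\psi_{jj_1\dots j_p}U_{j_1}(x_{\beta_1})\cdots U_{j_p}(x_{\beta_p}).
\]
On diagonal matrices, each coordinate of $u$ is a sum of functions of one variable, so its mixed partial derivatives vanish. Hence \eqref{eq:jet} gives, for $i\notin\beta$,
\[
y_i^\beta=\sum_{j<K}a_j(\beta)U_j(x_i)+\varepsilon_{i,\beta},\qquad\sum_{i,\beta}\varepsilon_{i,\beta}^2\le\rho^{2K/5}.
\]
Fix $k<K$. Let $P^\beta$ be the polynomial of degree less than $k$ that Lemma \ref{lem:jackson} provides for $y^\beta$. The coefficient of $U_k$ in $\sum_ja_j(\beta)U_j-P^\beta$ is $a_k(\beta)$. So \eqref{eq:gram}, with $J$ the complement of $\beta$, gives
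\[
\frac n2\,a_k(\beta)^2\le Cn\rho^{2k}S(y^\beta)^2+2\sum_{i\notin\beta}\varepsilon_{i,\beta}^2.
\]
Summing over $\beta$ and using Lemma \ref{lem:cycle}, we get $\sum_\beta a_k(\beta)^2\le Cn^p\rho^{2k/5}$. On the other hand, applying \eqref{eq:gram} successively to the sums over $\beta_p,\dots,\beta_1$ gives
\[
\sum_\beta a_k(\beta)^2\ge(n/2)^p\sum_{j_1,\dots,j_p}\psi_{kj_1\dots j_p}^2.
\]
Thus $|\psi_{kj_1\dots j_p}|\le C\rho^{k/5}$. Since $\psi$ is symmetric, we may take $k$ to be the largest of its $q\le4$ indices. This proves \eqref{eq:decay}.
\end{proof}

\section{Bounding the Fourth Derivative along the Interpolation}\label{sec:fourth}

We next show that the pairing of $\Delta\otimes\Delta$ with a trace tensor is of order $\eta$. Fix $\tau\in[0,1]$, and write $V_s=e^{isA_\tau}$. This is a symmetric unitary matrix. Put $e(s)=\exp(4|s|^{2/3})$.

\begin{lemma}\label{lem:unitary}
Assume $\eta\le1$. For $T\in\{\Delta,\Gamma\}$ and $s,s'\in\R$, with $C$ absolute,
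\[
\big\||TV_s|\big\|_{L^4}\le C\sqrt\eta\,e(s),\qquad\big\|\Tr(V_{s'}\,TV_s)\big\|_{L^4}\le C\sqrt\eta\,e(s)e(s').
\]
\end{lemma}

\begin{proof}
The covariance $\Sigma$ of $A_\tau$ satisfies $\|\Sigma\|\le|\Sigma|\le|\Sigma_W|+\delta\le3$. The map $B\mapsto e^{isB}$ is $|s|$-Lipschitz for the Hilbert--Schmidt norm. Apply the $L^4$ Poincar\'e inequality to each entry of $TV_s$, and sum the squares using Minkowski's inequality. This gives $\||T(V_s-\E V_s)|\|_{L^4}\le C\delta|s|$.

By invariance, $\E e^{isW}=m(s)I$ for a scalar $m(s)$ with $|m(s)|\le1$. Write $\E V_s=m(s)I+R_s$ and $d(s,\tau)=|R_s|$. Then
\begin{equation}\label{eq:TV}
\big\||TV_s|\big\|_{L^4}\le|TI|+\delta\,d(s,\tau)+C\delta|s|.
\end{equation}

We now bound $d$. By complex conjugation we may assume $s>0$. Gaussian integration by parts and Duhamel's formula give
\[
\partial_\tau\E V_s=-\iint_{v_1,v_2\ge0,\ v_1+v_2\le s}\E\big[V_{v_1}(\Gamma V_{v_2})V_{s-v_1-v_2}\big]\,dv_1\,dv_2.
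\]
Since $d(s,0)=0$ and $\eta\le1$, it follows from \eqref{eq:TV} that
\[
d(s,\tau)\le C(1+s)^3+\int_0^\tau\!\!\int_0^s(s-v)\,d(v,\tau')\,dv\,d\tau'.
\]
For $\lambda>0$, the function $N(\tau)=\sup_{0\le v\le s}e^{-\lambda v}d(v,\tau)$ therefore satisfies $N(\tau)\le C(1+s)^3+\lambda^{-2}\int_0^\tau N$. Gronwall's inequality with $\lambda=s^{-1/3}$ yields
\begin{equation}\label{eq:gronwall}
d(s,\tau)\le C(1+|s|)^3\exp(2|s|^{2/3}).
\end{equation}
Together with \eqref{eq:TV}, this proves the first bound, even with $e(s)$ replaced by $\exp(3|s|^{2/3})$.

Let $Z=\Tr(V_{s'}TV_s)$. The bilinear form $\Tr(Y'\,TY)$ is symmetric, so $|\nabla Z|\le C(|s'||TV_s|+|s||TV_{s'}|)$. The Poincar\'e inequality and the first bound control $\|Z-\E Z\|_{L^4}$ as required.

It remains to bound $\E Z$. By the covariance identity, the cross-covariance matrix of the entries of $V_s$ and $V_{s'}$ is an average of operators $L\Sigma L'$ with $\|L\|\le|s|$ and $\|L'\|\le|s'|$. Its Hilbert--Schmidt norm is thus at most $3|ss'|$, and
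\[
|\E Z-\Tr(\E V_{s'}\,T\,\E V_s)|\le3\delta|ss'|.
\]
Finally,
\[
|\Tr(\E V_{s'}\,T\,\E V_s)|\le|\Tr TI|+|TI|\,(|R_s|+|R_{s'}|)+\delta|R_s||R_{s'}|.
\]
The second bound follows from \eqref{eq:gronwall} and $|\Tr TI|\le\eta\le\sqrt\eta$.
\end{proof}

\begin{lemma}\label{lem:contraction}
Assume $\eta\le1$. Every trace tensor $\T$ of order $4$ satisfies, with $C$ absolute,
\[
\big\|\langle\Delta\otimes\Delta,\T(A_\tau)\rangle\big\|_{L^2}\le C\eta\cdot\mathrm{weight}(\T).
\]
\end{lemma}

\begin{proof}
Consider first a product of tensors of the form \eqref{eq:duhamel}, of total order $4$. It contains four unitary matrices $V_{s_1},\dots,V_{s_4}$. Its pairing with $\Delta\otimes\Delta$ is a sum over eight indices of $\Delta_{i_1i_2,i_3i_4}\Delta_{i_5i_6,i_7i_8}$ times one entry of each $V_{s_l}$. These four entries match the eight indices in pairs. The number of pairs that join the two copies of $\Delta$ is $4$, $2$ or $0$.

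If it is $4$, the sum is at most $\delta^2$ by the Cauchy--Schwarz inequality, because a tensor product of unitaries is unitary.

Otherwise each copy of $\Delta$ has two of its indices contracted with a symmetric matrix $V_s$. By the symmetries of the array, the result is $\Delta V_s$ or $\Gamma V_s$. After relabeling, there are $T,T'\in\{\Delta,\Gamma\}$ such that the sum equals
\[
\Tr\big((TV_{s_1})V_{s_2}(T'V_{s_3})V_{s_4}\big)\qquad\text{or}\qquad\Tr(V_{s_2}TV_{s_1})\,\Tr(V_{s_4}T'V_{s_3}),
\]
according as two pairs or no pairs join the copies. The first expression is at most $|TV_{s_1}||T'V_{s_3}|$ in absolute value.

By Lemma \ref{lem:unitary}, in all three cases the $L^2$ norm is at most $C\eta\prod_le(s_l)$. Now integrate over the Fourier variables of the functions $f_b$, using $|s|^me(s)^4\le C\exp(|s|^{3/4})$ for $m\le4$.
\end{proof}

Proposition \ref{prop:local} applies only on $\G_1$, so we need a cutoff. We build it from traces. The interpolation can then also be used to bound the probability of leaving $\G_1$.

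Let $\theta:\R\to[0,1]$ be smooth, equal to $1$ exactly on $[-1/2,1/2]$, and zero outside $(-1,1)$. Let $g_0:\R\to[0,1]$ be a Gevrey function of order $6/5$ that vanishes on $[-2-r/2,2+r/2]$ and equals $1$ outside $[-2-r,2+r]$. Put $g_j=n^{-4/5}\zeta U_j$ for $1\le j\le2K$, and
\[
\chi(B)=\prod_{j=0}^{2K}\theta(\Tr g_j(B)).
\]
The function $\chi$ and all its derivatives vanish outside $\G_1$. By \eqref{eq:norms}, $\sum_j\|g_j\|_*\le C$. We also have
\begin{equation}\label{eq:goe}
\P(\chi(W)<1)\le Cn^{-4}.
\end{equation}
Indeed, $\Tr g_0(W)=0$ outside an event of exponentially small probability. For $j\ge1$ we have $\int g_j\,d\mu_{sc}=0$, so the Kolmogorov bound and \eqref{eq:norms} give $|\E\Tr g_j(W)|\le Cn^{3/4+1/100-4/5}=o(1)$. Moreover $\Tr g_j$ is $1$-Lipschitz for large $n$. Gaussian concentration and a union bound now give \eqref{eq:goe}.

\begin{proof}[Proof of Proposition \ref{prop:main}]
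Let $B\in\G_1$ have simple spectrum, and let $1\le q\le4$. By Proposition \ref{prop:local} and the chain rule, $D^q\varphi(B)$ is a linear combination of trace tensors built from the functions $\zeta P_j$, plus an error of norm at most $\rho^{K/5}\le n^{-2}$. A tensor built from $\zeta P_{j_1},\dots,\zeta P_{j_l}$ has coefficient at most $C\rho^{(j_1+\dots+j_l)/20}$. By \eqref{eq:norms} and the choice of $\omega$,
\[
\sum_{j<K}\rho^{j/20}\|\zeta P_j\|_*\le C\sum_{j\ge0}(j+1)\rho^{j/40}\le C.
\]
Similarly, $D^q\chi(B)$ is a combination with bounded coefficients of trace tensors built from the $g_j$. In particular, $|D^q\chi|\le Cn^{q/2}$ everywhere, by \eqref{eq:crude}.

Now apply the Leibniz rule. We obtain a finite list of trace tensors $\T_\alpha$ of order $4$ and numbers $c_\alpha\ge0$, none of which depend on $B$, such that $\sum_\alpha c_\alpha\,\mathrm{weight}(\T_\alpha)\le C$ and
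\[
\big|\langle\Delta\otimes\Delta,D^4(\chi\varphi)(B)\rangle\big|\le\sum_\alpha c_\alpha\big|\langle\Delta\otimes\Delta,\T_\alpha(B)\rangle\big|+C\delta^2.
\]
This holds for every $B$ with simple spectrum, since the left side vanishes outside $\G_1$. Lemmas \ref{lem:taylor} and \ref{lem:contraction} give
\begin{equation}\label{eq:cut}
|\E(\chi\varphi)(A)-\E(\chi\varphi)(W)|\le C\eta.
\end{equation}
Apply \eqref{eq:cut} with $F\equiv1$ and with $A_\tau$ in place of $A$. By \eqref{eq:goe},
\begin{equation}\label{eq:bad}
\P(\|A_\tau\|>2+r)\le\E(1-\chi(A_\tau))\le C(\eta+n^{-4})\qquad(0\le\tau\le1).
\end{equation}
Combining \eqref{eq:goe}, \eqref{eq:cut} and \eqref{eq:bad} gives $|\E\varphi(A)-\E\varphi(W)|\le C(\eta+n^{-4})$. This is the desired bound when $\eta\ge n^{-4}$.

Suppose finally that $\eta<n^{-4}$, so that $\delta<n^{-2}$. The density of $A_\tau$ with respect to $W$ has second moment $\det(\mathrm{Id}-(\tau n\Delta/2)^2)^{-1/2}\le2$. By the Cauchy--Schwarz inequality and \eqref{eq:goe}, $\P(\chi(A_\tau)<1)\le Cn^{-2}$. The tensor $D^4((1-\chi)\varphi)$ vanishes where $\chi=1$, and it has norm at most $Cn^2$ everywhere. Lemma \ref{lem:taylor} therefore gives
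\[
|\E((1-\chi)\varphi)(A)-\E((1-\chi)\varphi)(W)|\le C\eta+C\delta^2n^2\cdot n^{-2}\le C\eta.
\]
Adding this to \eqref{eq:cut} completes the proof.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now prove Theorem \ref{thm:general}(b). We use the notation $\Delta,\Gamma,\delta,\eta,A_\tau$ with $A=X$, and we put $\varepsilon=\dsp(X)$. All constants in this section are absolute. To prove $\varepsilon\geq c\min\{1,\eta\}$, it suffices to show that $\eta\le C\varepsilon$ whenever $\varepsilon$ is below a small constant $\varepsilon_0$. Four of the five terms of $\eta$ are detected by $\Tr X$ and $\Tr X^2$.

\begin{lemma}\label{lem:four}
If $\varepsilon\le\varepsilon_0$, then $\delta^2+|\Delta I|^2+|\Tr\Delta I|+|\Tr\Gamma I|\le C\varepsilon$.
\end{lemma}

\begin{proof}
The eigenvalues of $\Sigma_X$ are $\lambda_a=\lambda+\mu_a\ge0$, where $\lambda=2/n\le1$. With $p_a=(\Tr B_a)^2$ we have
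\[
\sum_a\mu_a=\Tr\Gamma I,\qquad\sum_a\mu_a^2=\delta^2,\qquad\sum_ap_a\mu_a=\Tr\Delta I,\qquad\sum_ap_a\mu_a^2=|\Delta I|^2.
\]
A Gaussian integral gives $\E\exp(is\Tr X^2+iv\Tr X)=\exp L_X(s,v)$, where
\[
L_X(s,v)=-\frac12\sum_a\log(1-2is\lambda_a)-\frac{v^2}2\sum_a\frac{p_a\lambda_a}{1-2is\lambda_a}.
\]
Since $|\Sigma_W|^2\le4$ and $\sum_ap_a\lambda=2$, we have $\operatorname{Re}L_W\ge-5$ on $[0,1]^2$. Hence $|e^{L_X-L_W}-1|\le2e^5\varepsilon$ on this square. The function $L_X-L_W$ is continuous and vanishes at the origin, so $|L_X-L_W|\le C\varepsilon$ on $[0,1]^2$.

Taking $s=0$ and $v=1$ gives $|\Tr\Delta I|\le C\varepsilon$. Next put
\[
f_1(x)=\log(1+4s^2x^2),\qquad f_2(x)=\arctan(2sx),\qquad f_3(x)=\frac{2sx^2}{1+4s^2x^2}.
\]
Taking real and imaginary parts at $v=0$ and $v=1$, we find for $0\leq s\leq1$ that
\begin{equation}\label{eq:three}
\Big|\sum_a\big(f_1(\lambda_a)-f_1(\lambda)\big)\Big|+\Big|\sum_a\big(f_2(\lambda_a)-f_2(\lambda)\big)\Big|+\Big|\sum_ap_a\big(f_3(\lambda_a)-f_3(\lambda)\big)\Big|\le C\varepsilon.
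\end{equation}
The first sum, with $s=1$, shows that all $\lambda_a$ lie in $[0,\Lambda]$ for an absolute constant $\Lambda\ge1$.

Now fix $s>0$ so small that $64s^2\Lambda\le1$ and that, on $[0,\Lambda]$,
\[
f_1''\ge4s^2,\qquad f_2'\ge s,\qquad|f_2''|\le16s^3\Lambda,\qquad f_3''\ge2s.
\]
Expand the three sums in \eqref{eq:three} to second order about $\lambda$, and use $0\le f_1'(\lambda)\le8s^2$. We obtain
\[
2s^2\delta^2\le C\varepsilon+8s^2|\Tr\Gamma I|,\qquad s|\Tr\Gamma I|\le C\varepsilon+8s^3\Lambda\delta^2,\qquad s|\Delta I|^2\le C\varepsilon+C|\Tr\Delta I|.
\]
The first two inequalities give $s^2\delta^2\le C\varepsilon$, and the remaining bounds follow.
\end{proof}

The last term is detected by a truncation of $\Tr X^4$.

\begin{lemma}\label{lem:fifth}
If $\varepsilon_0$ is small enough and $\varepsilon\le\varepsilon_0$, then $|\Gamma I|^2\le C\varepsilon$.
\end{lemma}

\begin{proof}
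Since $|\Gamma I|\le\delta\sqrt n$, Lemma \ref{lem:four} allows us to assume that $n$ is large. The fourth derivative of $B\mapsto\Tr B^4$ is constant, and its pairing with $\Delta\otimes\Delta$ is
\[
z=16|\Gamma I|^2+8\sum_{a,b}\mu_a\mu_b\Tr(B_aB_bB_aB_b).
\]
The last sum contracts two copies of the array $\Delta$ over all their indices, so it is at most $\delta^2$ in absolute value. Thus $z=16|\Gamma I|^2+O(\varepsilon)$.

We first show that $\eta$ is small. Let $y=\E\Tr W^4$. By Chebyshev's inequality there is a constant $R$ with $\P(|\Tr W^4-y|\le R)\ge3/4$. Then $\P(|\Tr X^4-y|\le R)\ge1/2$, and the Carbery--Wright inequality gives $\|\Tr X^4-y\|_{L^2}\le C$. Couple the two spectra so that they differ with probability $\varepsilon$. The Cauchy--Schwarz inequality gives $|\E\Tr X^4-y|\le C\sqrt\varepsilon$. By Lemmas \ref{lem:taylor} and \ref{lem:four}, $\E\Tr X^4-y=z/8+O(\varepsilon)$. Hence $\eta\le C\sqrt\varepsilon\le1$.

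To improve $\sqrt\varepsilon$ to $\varepsilon$ we use a bounded test function. Take $r$ and $\zeta$ from Section \ref{sec:traces} with $t=1$, and put
\[
f(x)=\zeta(x)x^4,\qquad Y(B)=\Tr f(B)-\E\Tr f(W).
\]
Both $\|f\|_*$ and $\|f'\|_*$ are finite. The Poincar\'e inequality and Lemma \ref{lem:unitary} give
\[
\Var Y(A_\tau)\le2\sup|f'|^2+\big|\E\Tr\big(f'(A_\tau)\,\Delta f'(A_\tau)\big)\big|\le C.
\]
Lemmas \ref{lem:taylor} and \ref{lem:contraction} give $|\E Y(A_\tau)|\le C\eta$. So $\|Y(A_\tau)\|_{L^2}\le C$.

Let $G=\sin(sY)$ with $0<s<1$, and let $Z=\langle\Delta\otimes\Delta,D^4Y(A_\tau)\rangle$. The chain rule and Lemma \ref{lem:contraction} give
\[
\|Z\|_{L^2}\le C\eta,\qquad\E\langle\Delta\otimes\Delta,D^4G(A_\tau)\rangle=s\,\E[\cos(sY(A_\tau))Z]+O(s^2\eta).
\]
We have $Z=z$ when $\|A_\tau\|\le2+r$, and $|z|\le16\eta$. Using $|\cos(sY)-1|\le s|Y|$, the Cauchy--Schwarz inequality and \eqref{eq:bad}, we get
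\[
\E[\cos(sY(A_\tau))Z]=z+O\big(\eta\,(s+\sqrt\eta+n^{-2})\big).
\]
Since $G$ is a function of the spectrum bounded by $1$, we have $|\E G(X)-\E G(W)|\le2\varepsilon$. Lemmas \ref{lem:taylor} and \ref{lem:four} now yield
\[
2s|\Gamma I|^2\le C\varepsilon+Cs\,\eta\,(s+\sqrt\eta+n^{-2}).
\]
Recall that $\eta\le|\Gamma I|^2+C\varepsilon$ and $\eta\le C\sqrt{\varepsilon_0}$. Choose $s$ and $\varepsilon_0$ small and $n$ large, so that $C(s+\sqrt\eta+n^{-2})\le1$. Then $s|\Gamma I|^2\le C\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(b)]
The first bound follows from Lemmas \ref{lem:four} and \ref{lem:fifth}. For the second we may assume $\delta\ge4$, so that $\Var\Tr X^2=2|\Sigma_X|^2\ge\delta^2/2$. Consider the event that the sum of the squared eigenvalues is within $\delta^{1/5}$ of $n+1$. Since $\E\Tr W^2=n+1$ and $\Var\Tr W^2\le8$, this event has probability at least $1-8\delta^{-2/5}$ for $W$. By the Carbery--Wright inequality, it has probability at most $C\delta^{-2/5}$ for $X$.
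\end{proof}

\section{Application to Patterned Matrices}\label{sec:patterns}

\begin{proof}[Proof of Theorem \ref{thm:toeplitz}]
The diagonals are independent, so the eigenvalue assumption gives $\Sigma_X\ge\kappa\Sigma_W$. Each coordinate of $\mathbf X_k$ with $k\ge1$ occurs twice in $X$. Hence $\delta^2=4Q_n$. The main diagonal is that of the GOE and is independent of the other entries, so $\Delta I=0$.

Next, $(\Gamma I)_{il}=\sum_j\Delta_{ij,jl}$. This vanishes for $i=l$, because the entry variances are those of the GOE. Thus $\Tr\Gamma I=0$. For $i\ne l$, a term can be nonzero only if $|i-j|=|j-l|$, that is, if $2j=i+l$. So $|\Gamma I|^2\le\delta^2$, and
\[
4Q_n\le\eta(X)\le8Q_n.
\]
Theorem \ref{thm:general} gives all the claims.
\end{proof}

\subsection{Symmetric Circulant Matrices}

In the generalized symmetric circulant model of \cite{Raj}, the entries are grouped by the cyclic distance between their indices, and different groups are independent. Normalize the model as in Definition \ref{def:toeplitz}, and define $Q_n$ by the same formula. For $i\ne l$, the entries $X_{ij}$ and $X_{jl}$ belong to the same group only if $2j\equiv i+l\pmod n$. This congruence has at most two solutions, so $|\Gamma I|^2\le2\delta^2$. The rest of the computation is unchanged. Hence Theorem \ref{thm:toeplitz} holds for this model as stated.

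\subsection{An Arbitrary Main Diagonal}

In either model, keep $c_k(i,i)=1$ and the eigenvalue assumption for $k\ge1$. Let $\mathbf X_0$ have any covariance matrix whose eigenvalues are at least $2\kappa$, and put $e_{ij}=c_0(i,j)-2\cdot\mathbf 1_{\{i=j\}}$. Now $(\Gamma I)_{ii}=e_{ii}/n$, so we still have $|\Gamma I|^2\le2\delta^2$. Also $\Delta I$ is diagonal, with entries $n^{-1}\sum_je_{ij}$. Theorem \ref{thm:general} gives, with constants depending only on $\kappa$,
\[
\dsp(X)\asymp\min\Big\{1,\ Q_n+\frac1{n^2}\sum_{i,j}e_{ij}^2+\frac1{n^2}\sum_i\Big(\sum_je_{ij}\Big)^2+\frac1n\Big|\sum_{i,j}e_{ij}\Big|+\frac1n\Big|\sum_ie_{ii}\Big|\Big\}.
\]
For instance, suppose that in Example \ref{ex:equi} the main diagonal also has correlation $\gamma$. Then $\dsp(X)\asymp\min\{1,n\gamma\}$. The threshold drops to $1/n$ because the variance of $\Tr X$ changes.

\section{Towards Degenerate Covariances and the Critical Window}\label{sec:open}

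\subsection{Removing the Gaussian Component}

Our upper bound depends on the GOE component through \eqref{eq:bessel}, and it says nothing when $\Sigma_X$ is singular. However, at most $4n^2Q_n$ eigenvalues of $\Sigma_X$ can be smaller than $1/n$ for a normalized generalized Toeplitz matrix. So when $Q_n\to0$, a Gaussian component is present on a subspace of codimension $o(n^2)$. This suggests the following.

\begin{conj}
For normalized generalized Toeplitz matrices, $Q_n\to0$ implies $\dsp(X)\to0$ with no lower bound on the covariance matrices of the diagonals.
\end{conj}

\subsection{The Critical Window and the Other Patterns}

When $Q_n$ has order one, Theorem \ref{thm:toeplitz} shows that $\dsp(X)$ stays away from zero, but we have not identified its limit. Proposition \ref{prop:local} suggests that, for fixed $\kappa$, the limit is determined by the joint laws of the Chebyshev traces. We have also not treated the generalized circulant, reverse circulant and Hankel models of \cite{Raj}, which are not symmetric. For them the analogous question compares the eigenvalues or the singular values with those of a Ginibre matrix.

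\end{document}
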